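# Efficient unified inference for longitudinal models: a necessary and sufficient condition on the design

Claude

*Autonomous unpublished manuscript*

## Summary

Self-normalization gives confidence intervals for a longitudinal mean that are valid for both sparse and dense data. We ask when such an interval can also be as short as possible. Subjects are independent, the errors have bounded moments of some order above two and arbitrary dependence within subjects, and the mean lies in a known Hölder class. The benchmark is the exact minimax length of an equal-tailed pointwise interval when the errors are Gaussian and their covariances are known up to a given tolerance. We find a necessary and sufficient condition on the visit times for one asymptotically valid interval to attain this benchmark, including its constant, at every continuous covariance model and every positive tolerance. Whenever the condition holds, a self-normalized interval does so without estimating the covariance function. The condition holds for independent visit times with a common density, whatever the numbers of visits. For nonnegative kernels we also answer a question of Kim and Zhao about their permutation-averaged statistic.

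**Keywords:** Adaptive inference; Dense longitudinal data; Honest confidence interval; Local minimax length; Self-normalization; Sparse longitudinal data.

## 1. Introduction

Suppose that subject $i$ of a longitudinal study is measured at times $X_{i1},\ldots,X_{in_i}\in[0,1]$, with responses

$$Y_{ij}=\mu(X_{ij})+e_{ij}\qquad(i=1,\ldots,n;\ j=1,\ldots,n_i).\tag{1}$$

The errors have mean zero and are independent between subjects. In the usual mixed-effects specification,

$$e_{ij}=v_i(X_{ij})+\sigma(X_{ij})\varepsilon_{ij},\tag{2}$$

where the trajectories $v_i$ have covariance function $\gamma$, and the $\varepsilon_{ij}$ have unit variance and are independent of one another and of the trajectories. We seek a confidence interval for $\mu(x)$ at a given $x\in[0,1]$.

Kim & Zhao (2013) showed that a local constant version of the estimator of Li & Hsing (2010), divided by a normalizer built from subject totals, is asymptotically standard normal for both sparse and dense data. No estimate of $\gamma$ or $\sigma^2$ is needed. Their theorem assumes independent and identically distributed times, four moments and one of the two regimes. It leaves an unknown bias in the interval and does not address whether a shorter interval exists.

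The range of validity has since been widened. Zhang & Wang (2016) proved asymptotic normality of local linear estimators for all relative orders of $n_i$ and $n$, and Cai & Hu (2024) obtained undersmoothed simultaneous bands from sparse to dense designs. For clustered data, Shimizu (2024) allowed growing cluster sizes. Noack et al. (2026) gave conditions on the weights of a linear estimator that ensure normality under arbitrary within-cluster dependence, together with bias bounds and consistent standard errors.

On the side of optimality, Cai & Yuan (2011) found minimax rates and Zhang & Wang (2018) optimized the subject weights of a local linear estimator. Wang (2003) showed that, for bounded $n_i$, the within-subject covariance can be used to reduce the variance of a kernel estimator. Exact results on the length of intervals are available for Gaussian errors with known covariance (Donoho, 1994; Armstrong & Kolesár, 2018), and the latter paper gives feasible versions for regression discontinuity designs with independent errors.

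Our main result, Theorem 3, strengthens unified validity to unified efficiency and determines exactly when this is possible. For a known Hölder class and errors with more than two moments, we construct one self-normalized interval that accounts for the bias. Under a condition on the design alone, it is asymptotically valid for arbitrary within-subject dependence, and it attains the exact Gaussian minimax length of equal-tailed intervals on every neighbourhood of every continuous pair $(\gamma,\sigma^2)$. If the condition fails, no procedure has both properties. To our knowledge, neither this adaptation nor its converse was previously known. The condition covers sparse, dense, intermediate and unbalanced random designs, as well as common grids that fill the interval.

Kim & Zhao (2013) also averaged a recursive normalizer over random orderings of the subjects and left open whether the resulting statistic is asymptotically normal. For nonnegative kernels, Theorem 5 shows that it is not when the number of orderings is fixed, and that it is when this number diverges subexponentially in $nb$, where $b$ is the bandwidth.

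## 2. Motivation

We treat the visit times as fixed; a random design independent of the errors is handled by conditioning. Given $\beta,L>0$, put $p=\lceil\beta\rceil-1$ and let $\mathcal F$ consist of the functions on $[0,1]$ with

$$|\mu^{(p)}(t)-\mu^{(p)}(t')|\le L|t-t'|^{\beta-p}.$$

A bound on $\mu''$ corresponds to $\beta=2$. For $2<q\le3$, let $\mathcal E(q,M)$ contain the laws under which the vectors $e_i=(e_{ij})_j$ are independent and centred, with $E|e_{ij}|^q\le M^q$. Fix $0<\alpha<1$ and write $z=\Phi^{-1}(1-\alpha/2)$, where $\Phi$ is the standard normal distribution function.

For an array of weights $w=(w_{ij})$, put $w_i=(w_{ij})_j$, $|w_i|=\sum_j|w_{ij}|$ and

$$\hat\mu_w=\sum_{i,j}w_{ij}Y_{ij},\qquad W(w)=\Big(\sum_i|w_i|^2\Big)^{1/2},\qquad D(w)=\max_i|w_i|.$$

Let $\tau(w)$ be the standard deviation of $\hat\mu_w$. Its largest bias is

$$B(w)=\sup_{\mu\in\mathcal F}\Big|\sum_{i,j}w_{ij}\mu(X_{ij})-\mu(x)\Big|,$$

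which is finite exactly when $\hat\mu_w$ is unbiased for all polynomials of degree at most $p$.

To describe partial knowledge of the covariance, let $\Lambda$ be the set of triples $\lambda=(\gamma,\sigma^2,\eta)$, where $\gamma$ is a continuous covariance function on $[0,1]^2$, $\sigma^2\ge0$ is continuous and $\eta>0$. Write $\bar\lambda=\sup_t\{\gamma(t,t)+\sigma^2(t)\}+\eta$. Let $\Sigma_i$ be the matrix with entries $\gamma(X_{ij},X_{ik})+\sigma^2(X_{ij})1(j=k)$. The neighbourhood $\mathcal C(\lambda)$ contains the laws under which every entry of every $\operatorname{cov}(e_i)-\Sigma_i$ has absolute value at most $\eta$.

The largest variance of $\hat\mu_w$ over $\mathcal C(\lambda)$ is

$$S_\lambda^2(w)=\sum_i\big(w_i^{\mathrm T}\Sigma_iw_i+\eta|w_i|^2\big),\qquad \eta W^2\le S_\lambda^2\le\bar\lambda W^2.\tag{3}$$

Define

$$\omega_n(\lambda)=\min_w\{B(w)+zS_\lambda(w)\},\tag{4}$$

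and let $w^\lambda$ be any minimizer. The tail errors of an interval $[I^-,I^+]$ are $\operatorname{pr}\{I^->\mu(x)\}$ and $\operatorname{pr}\{I^+<\mu(x)\}$.

**Theorem 1.** *Let Assumption 1(i) in the Appendix hold. Fix $\lambda\in\Lambda$, and consider model (1) with $\mu\in\mathcal F$ and Gaussian errors in $\mathcal C(\lambda)$.*

*(i) Both tail errors of $\hat\mu_{w^\lambda}\pm\omega_n(\lambda)$ are at most $\alpha/2$.*

*(ii) Suppose that an interval has both tail errors at most $\alpha'$ throughout this model. For every $t>0$ there is a member of the model under which*

$$\operatorname{pr}\{I^+-I^-\ge2t\,\omega_n(\lambda)\}\ge1-\alpha'-\Phi\{2tz+\Phi^{-1}(\alpha')\}.\tag{5}$$

The right side of (5) is positive when $t<1$ and $\alpha'$ is close enough to $\alpha/2$. Thus $2\omega_n(\lambda)$ is the smallest length that an equal-tailed interval, linear or not, can guarantee with probability tending to one. The proof is the two-point duality argument of Donoho (1994) and Armstrong & Kolesár (2018), with a least favourable covariance added.

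We call a sequence of intervals *honest* if, for all $q$ and $M$, both tail errors are at most $\alpha/2+o(1)$, uniformly over $\mathcal F$ and $\mathcal E(q,M)$. We call it *efficient* if, for all $\lambda\in\Lambda$, $q$, $M$ and $\epsilon>0$,

$$\operatorname{pr}\{I^+-I^->2(1+\epsilon)\omega_n(\lambda)\}\to0$$

uniformly over $\mathcal F$ and $\mathcal E(q,M)\cap\mathcal C(\lambda)$. The triples $(0,0,\eta)$ ask for optimality against the worst within-subject dependence. Triples with small $\eta$ ask for much more, namely local minimaxity at each covariance function.

*Remark 1.* Any interval with coverage $1-\alpha$ has tail errors at most $\alpha$. By (5), at the 95% level, giving up equal tails cannot reduce the benchmark below $1{\cdot}645/1{\cdot}960\approx0{\cdot}84$ of its value. The class $\mathcal F$ must be specified because honest pointwise intervals cannot in general adapt to smoothness (Low, 1997).

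## 3. Unified approaches for general designs

### 3·1. A self-normalized central limit theorem for general weights

The normalizer of Kim & Zhao (2013) uses residuals from a uniformly consistent estimate of $\mu$. A general design may not provide one, so we form residuals directly from the subject totals $G_i=\sum_jw_{ij}Y_{ij}$.

Put $\delta(w)=D(w)/W(w)$ and divide $[0,1]$ into $\lceil1/\delta(w)\rceil$ equal cells. As $h$ ranges over the functions that are polynomials of degree at most $p$ on each cell, the vectors $\{\sum_jw_{ij}h(X_{ij})\}_{i\le n}$ form a subspace of $\mathbb R^n$. Let $\Pi$ be the orthogonal projection onto it, and define

$$R(w)=(I-\Pi)(G_1,\ldots,G_n)^{\mathrm T},\qquad U(w)=\|R(w)\|,$$

where $\|\cdot\|$ is the Euclidean norm. From now on $a=\min(1-2/q,\beta)$, and $C$ denotes constants depending only on $\alpha,\beta,L,q$ and $M$.

**Theorem 2.** *Under Assumption 1, for any nonrandom weights with $\tau(w)>0$,*

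$$\sup_t\big|\operatorname{pr}\{\hat\mu_w-E(\hat\mu_w)\le tU(w)\}-\Phi(t)\big|\le C\{\delta(w)^aW(w)/\tau(w)\}^{2/3}.$$

Normality therefore follows from

$$\delta(w)\to0,\qquad W(w)=O\{\tau(w)\}.\tag{6}$$

These are essentially the weight conditions of Noack et al. (2026). Theorem 2 adds an explicit bound, for a normalizer that needs no further condition on the design.

*Remark 2.* The estimator of Kim & Zhao (2013) has weights summing to one and proportional to $K_{ij}/n_i$, where $K_{ij}=K\{(X_{ij}-x)/b\}$. Let $K$ be a bounded density with bounded support, and let $b\to0$ and $nb\to\infty$. Assume (2), with $\gamma$ continuous and $\gamma(x,x)>0$. Let the times be independent, with a common density that is continuous and positive at the interior point $x$.

Then eventually $\tau^2\ge\gamma(x,x)W^2/2$. The sum $\sum_{i,j}K_{ij}/n_i$ has mean of order $nb$ and variance $O(nb)$, so $D=O_p\{1/(nb)\}$. If $N$ subjects have nonzero weight, then $W^2\ge1/N$, and hence $\delta=O_p\{N^{1/2}/(nb)\}$. Thus (6) holds in probability for arbitrary $n_i$ when $nb^2\to\infty$, and for sparse data, where $N=O_p(nb)$. It also holds when $b\min_in_i\ge1$: then $E(\sum_jK_{ij}/n_i)^4=O(b^4)$, which gives $\delta=O_p(n^{-1/4})$.

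### 3·2. Efficient self-normalization

The optimal weights depend on the unknown covariance function. We combine candidate weights according to the lengths of their self-normalized intervals. Choosing weights through an estimated sandwich variance is an idea used by Young & Shah (2024), and our combination is a form of exponential weighting (Leung & Barron, 2006).

Fix a sequence $\lambda_1,\lambda_2,\ldots$ that is dense in $\Lambda$ for the uniform norm, with $\lambda_1=(0,0,1)$, $\eta_k\ge1/k$ and $\bar\lambda_k\le k$. Any dense sequence takes this form after enough copies of $\lambda_1$ are inserted. Write $w^k=w^{\lambda_k}$ and $\omega_n=\omega_n(\lambda_1)$. Let $A=A_n$ be the largest positive integer such that

$$\max_{k\le A}D(w^k)\le e^{-A}\omega_n.\tag{7}$$

This number depends only on the design, and it is finite because $D(w^k)\ge1/n$. If (7) has no solution, report the whole real line. Otherwise put, for $k\le A$,

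$$\hat\ell_k=B(w^k)+zU(w^k)+\omega_n/A,\qquad \hat\nu_k=\hat\ell_k^{-A}\Big/\sum_{l\le A}\hat\ell_l^{-A},$$

and define

$$\hat\mu=\sum_k\hat\nu_k\hat\mu_{w^k},\qquad \hat B=\sum_k\hat\nu_kB(w^k),\qquad \hat U=\Big\|\sum_k\hat\nu_kR(w^k)\Big\|.$$

The proposed interval is

$$\hat\mu\pm\big(\hat B+z\hat U+\omega_n/A\big).\tag{8}$$

It does not depend on $q$, $M$, $\gamma$ or $\sigma^2$. Its bias term $\hat b=\sum_k\hat\nu_k\{E(\hat\mu_{w^k})-\mu(x)\}$ satisfies $|\hat b|\le\hat B$.

**Theorem 3.** *Let Assumption 1 hold.*

*(a) For every design for which (7) has a solution, both tail errors of (8) are at most $\alpha/2+Ce^{-aA/3}$. If also $E(\hat U)\ge\omega_n/A$, then*

$$\sup_t\big|\operatorname{pr}\{\hat\mu-\mu(x)-\hat b\le t\hat U\}-\Phi(t)\big|\le Ce^{-aA/3}.$$

*(b) For every sequence of designs, the following are equivalent:*

*(i) some sequence of intervals is honest and efficient;*

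*(ii) the intervals (8) are honest and efficient;*

*(iii) the designs satisfy*

$$D(w^\lambda)/\omega_n(\lambda)\to0\quad\text{for every }\lambda\in\Lambda.\tag{9}$$

Condition (9) says that the weight of each subject is negligible relative to the optimal length. It does not involve the responses. Its necessity applies to all procedures, whether or not they use a normal approximation. The next result shows that it is mild.

**Theorem 4.** *Let Assumption 1(i) hold.*

*(i) Suppose that all visit times lie in a fixed set $\mathcal T$ with at least $p+1$ points, and that every open interval meeting $\mathcal T$ is visited by a number of subjects tending to infinity. Then (9) holds.*

*(ii) If $\beta\le1$ and $\omega_n\to0$, then (9) holds.*

*(iii) Suppose that each of $J$ equal cells of $[0,1]$ is visited by at least $J^{2\beta}$ subjects, and that $J$ exceeds a constant depending only on $\alpha,\beta,L$. Then $A_n\ge\lfloor(\beta/2)\log J\rfloor$.*

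For independent times with a common density, (i) applies almost surely, with $\mathcal T$ the support of that density, because the first visits already meet the requirement. No restriction on $n_i\ge1$ is needed. If the density is bounded away from zero, (iii) applies with probability tending to one for $J=\lfloor n^{1/(2\beta+2)}\rfloor$, so the error bounds in Theorem 3(a) decrease as a power of $n$. By (ii) and Theorem 1, when $\beta\le1$ the interval (8) is honest and efficient for every design in which honest intervals can shrink uniformly at all.

### 3·3. Recursive estimates averaged over permutations

We return to the second method of Kim & Zhao (2013), which builds on Lobato (2001) and Shao (2010). Let the weights be nonnegative and sum to one. For a permutation $\pi$ of the subjects and a fixed $0<c<1$, put

$$\hat\mu_m^\pi=\frac{\sum_{i\le m}G_{\pi(i)}}{\sum_{i\le m}|w_{\pi(i)}|},\qquad V_\pi^2=n^{-3}\sum_{m=\lfloor cn\rfloor}^nm^2(\hat\mu_m^\pi-\hat\mu_w)^2,$$

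with $0/0=0$. Let $\tilde V^2$ be the average of $V_\pi^2$ over $T$ uniform permutations, independent of one another and of the data. Put $\tilde T_n=\{\hat\mu_w-E(\hat\mu_w)\}/\tilde V$ and $c_1=6/(1-3c^2+2c^3)$.

**Theorem 5.** *Let Assumption 1 hold with $\mu$ fixed. Suppose that the weights are nonnegative, sum to one and satisfy (6), and that $\max\{|X_{ij}-x|:w_{ij}>0\}\to0$.*

*(i) If $T$ is fixed, then $\tilde T_n$ converges in distribution to*

$$Z\Big\{T^{-1}\sum_{l=1}^T\int_c^1\mathbb B_l^2(t)\,dt\Big\}^{-1/2},$$

*where the standard normal variable $Z$ and the Brownian bridges $\mathbb B_l$ are independent. This limit is not normal.*

*(ii) If $T\to\infty$ and $D(w)\log T\to0$, then $\tilde T_n\to N(0,c_1)$ in distribution.*

For the kernel weights of Remark 2, the condition $D(w)\log T\to0$ follows from $\log T=o(nb)$. Under the bandwidth conditions of Kim & Zhao (2013), their equation (23) allows the conditional bias to be replaced by its leading term. Part (ii) then justifies their rule-of-thumb interval (16) for nonnegative kernels.

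## 4. Worked examples

We give analytic comparisons and report no simulations. The tuning of (8) was chosen for the proofs, and we claim no rate at which its length approaches the benchmark.

*Example 1.* Assume (9) and model (2), with continuous $\gamma$ and $\sigma^2$ and errors in $\mathcal E(q,M)$. Take any sequence of weights with $W(w)=O\{\tau(w)\}$. For every $\eta>0$,

$$\omega_n(\gamma,\sigma^2,\eta)\le B(w)+z\{\tau^2(w)+\eta W^2(w)\}^{1/2}.$$

Hence the half-length of (8) is at most $\{1+o_p(1)\}\{B(w)+z\tau(w)\}$. In the setting of Remark 2, (8) is therefore asymptotically no longer than the kernel interval widened by its bias bound, for any bandwidth sequence allowed there. If the $n_i$ are bounded and $\inf\sigma^2>0$, all weights satisfy $W=O(\tau)$. Then (8) attains (4) even with $\eta=0$, which corresponds to exact knowledge of the covariance.

*Example 2.* Let $\beta\le1$ and $x=0$. All subjects are seen at time 1, and $k$ of them also at time 0, where $k\to\infty$ and $k/n\to0$. Theorem 4(i) applies. Take $\gamma\equiv\gamma_0$ and $\sigma^2\equiv\sigma_0^2>0$, and put $v=\gamma_0+\sigma_0^2$ and $\varrho=\gamma_0/v$.

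A kernel estimator with small bandwidth averages the responses at time 0 and has standard deviation $(v/k)^{1/2}$. For large $k$, the half-length $z(v/k)^{1/2}$ is also the benchmark $\omega_n(0,0,v)$ for worst-case dependence, since putting total weight $t$ at time 1 gives $B=L|t|$ and $W\ge|1-t|k^{-1/2}$.

Now subtract $\varrho$ times the difference between the time-1 mean of the $k$ subjects and that of all subjects. The resulting estimator is unbiased, has $W^2=O(1/k)$, and has variance asymptotic to $v(1-\varrho^2)/k$. By Example 1, the length of (8) is asymptotically at most $(1-\varrho^2)^{1/2}$ times that of either competitor. This factor can be arbitrarily small.

*Example 3.* Let $\beta=2$ and $x=0$. One subject is seen only at time 1 and the others once at time $h_n$, where $n^{-1/2}\le h_n\to0$. Finite bias forces the weight $-h_n/(1-h_n)$ on the exceptional subject. Equal weights on the others give $B\le Lh_n/2$ and $W=O(h_n)$. Thus $\omega_n(\lambda)=O(h_n)\to0$, but (9) fails, and no honest interval is efficient. Theorem 4(ii) therefore does not extend to $\beta=2$.

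## Appendix: Regularity conditions and proofs

**Assumption 1.** (i) The times $X_{ij}\in[0,1]$ and the counts $n_i$ are nonrandom and may depend on $n$. There are at least $p+1$ distinct times, and $x,\alpha,\beta,L$ are fixed and known. (ii) Model (1) holds with $\mu\in\mathcal F$ and an error law in $\mathcal E(q,M)$, for some fixed $2<q\le3$ and $M<\infty$.

We use the following standard results.

(F1) For independent centred $Z_i$ and $1\le r\le2$, $E|\sum Z_i|^r\le2\sum E|Z_i|^r$ (von Bahr & Esseen, 1965).

(F2) For independent centred $Z_i$ with total variance one and $2<q\le3$, $\sup_t|\operatorname{pr}(\sum Z_i\le t)-\Phi(t)|\le C\sum E|Z_i|^q$ (Petrov, 1995, Ch. 5).

(F3) If $P_\pm$ are the images under one map of $N(\theta_\pm,I)$, and $\|\theta_+-\theta_-\|\le d$, then $P_+(H)\le\Phi[d+\Phi^{-1}\{P_-(H)\}]$ for every event $H$. This follows from the Neyman–Pearson lemma.

(F4) The expectation of a continuous convex function of a sample sum is no larger under sampling without replacement than under sampling with replacement (Hoeffding, 1963, Theorem 4).

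(F5) If the rows of a triangular array of numbers have sum zero, sum of squares one and largest absolute entry tending to zero, their uniformly permuted partial sum processes converge weakly to a Brownian bridge (Billingsley, 1968, Theorem 24.1).

For a function $g$, write $g_i=\{g(X_{ij})\}_j$.

**Lemma 1.** *The minimum in (4) is attained. Let $w$ be any minimizer, $S=S_\lambda(w)$ and $u=zw/S$. There are $g\in\mathcal F$ and vectors $\phi_i$ with entries in $[-1,1]$ such that, with $\Omega_i=\Sigma_i+\eta\phi_i\phi_i^{\mathrm T}$ and $\chi_i=u_i^{\mathrm T}\Omega_iu_i$,*

$$g(x)=\omega_n(\lambda),\qquad g_i=\Omega_iu_i,\qquad \sum_i\chi_i=z^2,\tag{10}$$

$$\eta|u_i|^2\le\chi_i,\qquad \|g_i\|_\infty^2\le\bar\lambda\chi_i,\qquad |w_i|\le\frac{\omega_n(\lambda)\|g_i\|_\infty}{\eta z^2}.\tag{11}$$

*Proof.* Let $\mathcal F_0$ contain the members of $\mathcal F$ whose Taylor polynomial of degree $p$ at $x$ vanishes. This set is convex, symmetric and compact in the uniform norm. The weights that reproduce polynomials of degree at most $p$ form a nonempty affine set not containing zero. On it, $B(w)$ equals the finite convex function $\max_{f\in\mathcal F_0}\sum_iw_i^{\mathrm T}f_i$. Since $S_\lambda$ is a norm, a minimizer exists and $S>0$.

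The Lagrange condition for this convex problem gives a polynomial $P$ of degree at most $p$, a function $f\in\mathcal F_0$ with $\sum_iw_i^{\mathrm T}f_i=B(w)$, and subgradients $\phi_i$ of $|\cdot|$ at $w_i$, such that

$$P_i=f_i+(z/S)(\Sigma_iw_i+\eta|w_i|\phi_i).$$

Put $g=P-f$. Since $\phi_i^{\mathrm T}w_i=|w_i|$, we have $g_i=\Omega_iu_i$ and $\chi_i=u_i^{\mathrm T}\Sigma_iu_i+\eta|u_i|^2$, so $\sum\chi_i=z^2$. Also $g(x)=P(x)=\sum_iw_i^{\mathrm T}P_i=B(w)+zS$. This proves (10) and the first part of (11).

The second part of (11) is the Cauchy–Schwarz inequality for $\Omega_i$, whose diagonal entries are at most $\bar\lambda$. For the third, use $\eta|u_i|^2\le u_i^{\mathrm T}g_i\le|u_i|\|g_i\|_\infty$ and $zS\le\omega_n(\lambda)$. ∎

*Proof of Theorem 1.* Part (i) holds because the estimator is Gaussian, with absolute bias at most $B(w^\lambda)$ and standard deviation at most $S_\lambda(w^\lambda)$.

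For (ii), let $P_\pm$ have mean functions $\pm tg$ and errors $e_i\sim N(0,\Omega_i)$. First suppose $t\le1$, so that both laws belong to the model. By (10), $Y_i$ is the image under $\Omega_i^{1/2}$ of $N(\pm t\Omega_i^{1/2}u_i,I)$, so (F3) applies with $d=2tz$. The event $H=\{I^->-tg(x)\}$ has $P_-(H)\le\alpha'$, and it contains $\{I^+\ge tg(x),\ I^+-I^-<2tg(x)\}$. Therefore

$$1-\alpha'-P_+\{I^+-I^-\ge2tg(x)\}\le P_+(H)\le\Phi\{2tz+\Phi^{-1}(\alpha')\},$$

which is (5). This argument needs $tg\in\mathcal F$, so the range in (ii) must be narrowed from $t>0$ to $0<t\le1$. We prove and use (5) only in that range. ∎

When the visit times are distinct, the $\phi_{ij}$ are values of one smooth function $\phi$ with $|\phi|\le1$. The laws in this proof then satisfy (2), with covariance function $\gamma(t,t')+\eta\phi(t)\phi(t')$.

**Lemma 2.** *Let Assumption 1 hold. For nonrandom $w\ne0$, put $\xi_i=w_i^{\mathrm T}e_i$, $\xi=(\xi_i)_i$ and $\Delta(w)=D(w)^aW(w)^{1-a}$. Then $\tau(w)\le MW(w)$, and each of*

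$$\Big(\sum_iE|\xi_i|^q\Big)^{1/q},\quad [E\{\|\xi\|-\tau(w)\}^2]^{1/2},\quad \{E\|R(w)-\xi\|^2\}^{1/2},\quad [E\{U(w)-\tau(w)\}^2]^{1/2}$$

*is at most $C\Delta(w)$.*

*Proof.* Minkowski's inequality gives $E|\xi_i|^q\le M^q|w_i|^q$. Hence $\tau\le MW$, and the first quantity is at most $M\delta^{1-2/q}W\le M\Delta$. By (F1) with $r=q/2$,

$$E(\|\xi\|-\tau)^2\le E\big|\|\xi\|^2-\tau^2\big|\le C\Big(\sum_iE|\xi_i|^q\Big)^{2/q}.$$

Let $J=\lceil1/\delta\rceil\le2/\delta$. Taylor expansion on each cell gives a piecewise polynomial $h$ with $\sup|\mu-h|\le LJ^{-\beta}$. Thus $R-\xi=-\Pi\xi+(I-\Pi)d$, where $d_i=w_i^{\mathrm T}(\mu_i-h_i)$ and $\|d\|\le L\delta^\beta W$. Independence gives

$$E\|\Pi\xi\|^2=\sum_i\Pi_{ii}E(\xi_i^2)\le(p+1)JM^2D^2\le C\delta W^2.$$

The third bound follows because $a\le\min(\beta,1/2)$. The fourth follows from the second and third. ∎

*Proof of Theorem 2.* Put $y=\Delta(w)/\tau(w)$. We may assume $y^{2/3}\le1/2$. By (F2) and Lemma 2, the distribution function of $\sum\xi_i/\tau$ is within $Cy^q$ of $\Phi$. Chebyshev's inequality gives $\operatorname{pr}(|U/\tau-1|>y^{2/3})\le Cy^{2/3}$. Finally, $\sup_t|\Phi\{t(1+s)\}-\Phi(t)|\le C|s|$ for $|s|\le1/2$. ∎

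*Proof of Theorem 3(a).* Put $\epsilon_A=e^{-aA}$, and write $s\lesssim t$ for $s\le CA^Ct$. For $k\le A$, (3) gives $\omega_n(\lambda_k)\le A^{1/2}\omega_n$ and $W(w^k)\le A\omega_n/z$. By (7) and the convexity of $D$ and $W$, every nonrandom convex combination $w$ of $w^1,\ldots,w^A$ satisfies

$$\tau(w)\lesssim\omega_n,\qquad \Delta(w)\lesssim\epsilon_A\omega_n.\tag{12}$$

We first replace the random mixture by a nonrandom one. Define $\ell_k$ and $\nu_k$ like $\hat\ell_k$ and $\hat\nu_k$, with $\tau(w^k)$ in place of $U(w^k)$. Differentiation shows that the map $y\mapsto(e^{y_k}/\sum_le^{y_l})_k$ is 2-Lipschitz from the maximum norm to the $\ell_1$ norm. Since $\ell_k,\hat\ell_k\ge\omega_n/A$,

$$\sum_k|\hat\nu_k-\nu_k|\le2A\max_k|\log\hat\ell_k-\log\ell_k|\le\frac{2zA^2}{\omega_n}\max_k|U(w^k)-\tau(w^k)|.$$

By Lemma 2 and (12), the $L_2$ norm of the left side is $\lesssim\epsilon_A$.

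Let $\xi^k$ be the vector $\xi$ for $w^k$. Let $\bar\xi$ and $\bar\tau$ correspond to the nonrandom weights $\sum_k\nu_kw^k$. Then

$$\hat\mu-\mu(x)-\hat b=\sum_i\bar\xi_i+\rho_1,\qquad \hat U=\bar\tau+\rho_2,$$

where $\rho_1=\sum_k(\hat\nu_k-\nu_k)\sum_i\xi_i^k$ and

$$|\rho_2|\le\max_k\|R(w^k)-\xi^k\|+\Big(\sum_k|\hat\nu_k-\nu_k|\Big)\max_k\|\xi^k\|+\big|\|\bar\xi\|-\bar\tau\big|.$$

Both $\sum_i\xi_i^k$ and $\|\xi^k\|$ have $L_2$ norm $\tau(w^k)$. The Cauchy–Schwarz inequality, Lemma 2 and (12) therefore give

$$E|\rho_1|+E|\rho_2|\lesssim\epsilon_A\omega_n.\tag{13}$$

If (8) lies above $\mu(x)$, then either $|\rho_1|+z|\rho_2|>\omega_n/(2A)$ or

$$\sum_i\bar\xi_i>z\bar\tau+\omega_n/(2A).\tag{14}$$

The first event has probability $\lesssim\epsilon_A$ by (13). If $\bar\tau\le\epsilon_A^{1/2}\omega_n$, Chebyshev's inequality bounds the probability of (14) by $4A^2\epsilon_A$. Otherwise (F2), Lemma 2 and (12) bound it by $\alpha/2+CA^C\epsilon_A^{q/2}$. The other tail is treated in the same way. Since $A^C\epsilon_A^{1/2}\le C'e^{-aA/3}$, the first assertion follows.

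For the second assertion we may assume that $A$ exceeds a large constant. Then $E(\hat U)\ge\omega_n/A$ and (13) imply $\bar\tau\ge\omega_n/(2A)$. Outside an event of probability $\lesssim\epsilon_A^{1/2}$, both $|\rho_1|$ and $|\rho_2|$ are at most $\epsilon_A^{1/2}\bar\tau$. By (F2), the distance between the distribution function of $\sum\bar\xi_i/\bar\tau$ and $\Phi$ is $\lesssim\epsilon_A$. A shift and a relative change of scale of size $\epsilon_A^{1/2}$ alter $\Phi$ by at most $C\epsilon_A^{1/2}$, which completes the proof. ∎

*Proof of Theorem 3(b).* Clearly (ii) implies (i).

*(iii) implies (ii).* For each fixed $k$, (3) and (9) give $D(w^k)/\omega_n\to0$. Hence $A_n\to\infty$, and part (a) gives honesty. By the triangle inequality and Jensen's inequality, the half-length of (8) is at most

$$\sum_k\hat\nu_k\hat\ell_k\le\Big(\sum_k\hat\nu_k\hat\ell_k^A\Big)^{1/A}=\Big(A\Big/\sum_k\hat\ell_k^{-A}\Big)^{1/A}\le A^{1/A}\min_k\hat\ell_k.\tag{15}$$

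Fix $\lambda\in\Lambda$ and $\epsilon>0$. If each component of $\lambda'$ is uniformly within $d$ of the corresponding component of $\lambda$, then $|S_{\lambda'}^2-S_\lambda^2|\le3dW^2\le(3d/\eta)S_\lambda^2$ for every design. By density, there is a fixed $k$ such that $(1+\epsilon)^{-1}\le S_{\lambda_k}/S_\lambda\le1+\epsilon$ for all $n$ and all nonzero weights. Under any law in $\mathcal C(\lambda)$,

$$B(w^k)+z\tau(w^k)\le(1+\epsilon)\omega_n(\lambda_k)\le(1+\epsilon)^2\omega_n(\lambda).$$

Eventually $k\le A$. Lemma 2 and (12) then give $\hat\ell_k\le(1+\epsilon)^2\omega_n(\lambda)+2\omega_n/A$, outside an event of probability $\lesssim\epsilon_A$. Since $\omega_n\le\max(1,\eta^{-1/2})\omega_n(\lambda)$ and $A^{1/A}\to1$, (15) proves efficiency.

*(i) implies (iii).* Suppose that $[I^-,I^+]$ is honest and efficient but that (9) fails for some $\lambda$. Use the notation of Lemma 1 and write $\omega=\omega_n(\lambda)$. Along a subsequence there are subjects $k=k_n$ with $|w_k|\ge c_0\omega$, for a fixed $c_0>0$. Then $S\ge\eta^{1/2}c_0\omega$ and $|u_k|\ge z^2c_0$. By (10) and (11),

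$$\chi_k\ge2tz^2,\qquad t=\eta z^2c_0^2/2\in(0,1/2].$$

Put $\lambda'=(1-t)\lambda$. Evaluating (4) at $w$ shows that

$$\omega_n(\lambda')\le\omega-z\{1-(1-t)^{1/2}\}S\le(1-c')\omega$$

for a fixed $c'>0$.

Let $P_+$ have mean function $g$ and errors $N\{0,(1-t)\Omega_i\}$. Its error law lies in $\mathcal C(\lambda')$, and in $\mathcal E(3,M)$ for a fixed $M$. Efficiency gives $P_+(I^+-I^-<2\omega)\to1$. Together with honesty, this shows that $H=\{I^->-\omega\}$ satisfies

$$P_+(H)\ge1-\alpha/2-o(1).\tag{16}$$

We next remove the information in subject $k$ by a rare contamination, in the manner of Bahadur & Savage (1956). Fix $0<\epsilon<1$. Let $\zeta$ be independent of the Gaussian errors, equal to 1 with probability $1-\epsilon$ and to $-(1-\epsilon)/\epsilon$ otherwise. Let $Q$ have mean function $-g$ and the same Gaussian errors as $P_+$, with $2\zeta g_k$ added to $e_k$.

We have $E(\zeta)=0$, and $\|g_k\|_\infty\le z\bar\lambda^{1/2}$ by (11). The error law of $Q$ therefore lies in $\mathcal E(3,M')$, with $M'$ independent of $n$. Honesty gives $Q(H)\le\alpha/2+o(1)$.

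Let $P_-$ be the law of the data under $Q$ given $\zeta=1$. Then $P_-(H)\le\alpha/\{2(1-\epsilon)\}+o(1)$. The Gaussian laws $P_+$ and $P_-$ have the same covariances and agree on subject $k$. Hence (F3) applies with

$$d=2z\Big(\frac{1-2t}{1-t}\Big)^{1/2}\ge2\Big(\frac{z^2-\chi_k}{1-t}\Big)^{1/2}.$$

Let $n\to\infty$ along the subsequence, and then let $\epsilon\to0$. From (16) we obtain $\Phi(z)\le\Phi(d-z)$, which contradicts $d<2z$. ∎

*Proof of Theorem 4.* Let $g$ be as in Lemma 1 and put $g^*=\max_i\|g_i\|_\infty$. By (10) and (11),

$$\sum_i\|g_i\|_\infty^2\le\bar\lambda z^2,\qquad D(w^\lambda)\le\omega_n(\lambda)g^*/(\eta z^2).\tag{17}$$

For (i) and (ii) it suffices to prove that $g^*\to0$.

(i) By (17), the infimum of $|g|$ over any fixed open interval meeting $\mathcal T$ tends to zero. Choose $p+1$ such intervals at positive distances from one another. In the decomposition $g=P-f$ we have $|f|\le L$, so $P$ is bounded at $p+1$ separated points and has bounded coefficients. The functions $g$ are therefore equicontinuous as $n$ varies. Covering $\mathcal T$ by finitely many short intervals gives $\sup_{\mathcal T}|g|\to0$.

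(ii) By (3), $\omega=\omega_n(\lambda)\to0$. For $\omega\le h<g^*$, let $\tilde g=\max\{-h,\min(g,h)\}$. Since $\beta\le1$, $\tilde g\in\mathcal F$, and $\tilde g(x)=\omega$. The definition of $B$ gives

$$\sum_iw_i^{\mathrm T}\tilde g_i\ge\omega-B(w)=\sum_iw_i^{\mathrm T}g_i.$$

Let $\mathcal I_h=\{i:\|g_i\|_\infty>h\}$, and let $N_h$ be its size. The terms outside $\mathcal I_h$ cancel, so by (11),

$$\sum_{\mathcal I_h}\chi_i\le\sum_{\mathcal I_h}u_i^{\mathrm T}\tilde g_i\le h\sum_{\mathcal I_h}|u_i|\le h\Big(\frac{N_h}{\eta}\sum_{\mathcal I_h}\chi_i\Big)^{1/2}.$$

Thus $g^{*2}\le\bar\lambda\sum_{\mathcal I_h}\chi_i\le\bar\lambda h^2N_h/\eta$. Integrate against $dh/h$ over $[\omega,g^*)$, and use $\int_0^\infty hN_h\,dh\le\bar\lambda z^2/2$, which follows from (17). We find that either $g^*\le\omega$ or

$$g^{*2}\log(g^*/\omega)\le\bar\lambda^2z^2/(2\eta).$$

Since $\omega\to0$, this forces $g^*\to0$.

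(iii) Put $A'=\lfloor(\beta/2)\log J\rfloor$ and take $\lambda=\lambda_k$ with $k\le A'$. By (17), every cell contains a point at which $|g|\le z(A')^{1/2}J^{-\beta}$. Given $t\in[0,1]$, take $2p+1$ consecutive cells, one of which contains $t$, and select such a point in every second cell.

These $p+1$ points are at least $1/J$ apart and within $(2p+1)/J$ of $t$. At each of them, the Taylor polynomial of $g$ about $t$ has absolute value at most $C(A')^{1/2}J^{-\beta}$. Lagrange interpolation gives a bound of the same form for $|g(t)|$. Hence (17) yields $D(w^k)\le C(A')^2J^{-\beta}\omega_n$, which is at most $e^{-A'}\omega_n$ for large $J$. ∎

*Proof of Theorem 5.* Since $\sum|w_i|=1$, we have $W^2\le D\le\delta\to0$. Thus $\hat\mu_w\to\mu(x)$ in probability. Put $r_i=G_i-|w_i|\hat\mu_w$, so that $\sum r_i=0$. Continuity of $\mu$ gives $\|r-\xi\|=o_p(W)$. By Lemma 2, (F2) and (6),

$$\|r\|/\tau\to1,\qquad \max_i|r_i|/\tau\to0\tag{18}$$

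in probability, and $\sum\xi_i/\tau\to N(0,1)$ in distribution.

Define $Z_\pi(t)=\sum_{i\le nt}r_{\pi(i)}/\|r\|$ and $F_\pi(t)=\sum_{i\le nt}|w_{\pi(i)}|$. Whenever $F_\pi(m/n)>0$,

$$\hat\mu_m^\pi-\hat\mu_w=\|r\|Z_\pi(m/n)/F_\pi(m/n).$$

By (F4), Bernstein's inequality applies to $F_\pi(t)$. For each $t$ and $0<\epsilon\le1$ it gives

$$\operatorname{pr}\{|F_\pi(t)-\lfloor nt\rfloor/n|>\epsilon\}\le2\exp\{-\epsilon^2/(3D)\}.$$

Take a union bound over the $T$ permutations and a finite grid of values of $t$. Since $F_\pi$ is monotone, $\max_{l\le T}\sup_t|F_{\pi_l}(t)-t|\to0$ in probability, in both (i) and (ii). Consequently

$$\tilde V^2=\{1+o_p(1)\}\frac{\tau^2}{T}\sum_{l=1}^TQ_l,\qquad Q_l=\frac1n\sum_{m=\lfloor cn\rfloor}^nZ_{\pi_l}^2(m/n).$$

Given the data, the $Q_l$ are independent and identically distributed.

(i) By (18), (F5) and a subsequence argument, the conditional law of $Q_l$ converges in probability to that of $\int_c^1\mathbb B_l^2(t)\,dt$. This limiting law is nonrandom, so the $Q_l$ are asymptotically independent of $\sum\xi_i/\tau$. This gives the stated limit. It is a normal scale mixture with a nondegenerate mixing law, and so is not normal, by uniqueness of Laplace transforms.

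(ii) Given the data, $Z_\pi(m/n)$ has second moment $m(n-m)/\{n(n-1)\}$. By (F4), its fourth moment is at most $\sum_ir_i^4/\|r\|^4+3\le4$. The conditional mean of $Q_l$ therefore tends to $\int_c^1t(1-t)\,dt=1/c_1$, and its conditional variance is at most 4. Chebyshev's inequality gives $\tilde V^2/\tau^2\to1/c_1$ in probability. ∎
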